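# Characterizing the Lipschitz Objectives That Admit Pure Differentially Private Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who share a resource often have constraints that they wish to keep private. Private algorithms for coordinating them usually assume that the cost depends on their decisions through a few aggregates, such as the total load. This paper shows that, under pure differential privacy, some such assumption is necessary. We consider $n$ users with decisions in $[0,1]^T$ and any Lipschitz cost on which each user has influence at most $1/n$. Algorithms must be accurate under every bounded public linear tariff. If an $\epsilon$-differentially private broadcast algorithm has suboptimality $\alpha$, then the cost is uniformly within $O(\alpha^{1/3}+\epsilon)$ of a Lipschitz function of $m$ averages over the users, where $\ln m\le n\epsilon+O(\ln(nT/\alpha))$. Conversely, for $\epsilon\le1$, any cost of this form can be optimized privately, though not always efficiently, once $n\epsilon$ is large compared with $T\ln(2m)$. For fixed $T$, necessity extends to all jointly private mechanisms. It also extends to $(\epsilon,\delta)$-privacy when $n\delta$ is exponentially small in $n\epsilon$ with a large enough exponent, and an example shows that such a restriction is needed. We evaluate the criterion for electric vehicle charging with pairwise network costs.

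## I. Introduction

A large fleet of electric vehicles (EVs) can strain a power grid unless its charging is coordinated. In a typical scheme, a coordinator broadcasts signals and each vehicle responds within its own constraints. These constraints indicate when the owner is at home and how much the vehicle is driven. The signals depend on them, and so can disclose them.

Han, Topcu, and Pappas [1] showed how to make the signals differentially private [2] when the cost is a smooth convex function of the total load. For EV charging with $n$ users and privacy level $\epsilon$, they obtained suboptimality $O((n\epsilon)^{-1/4})$. They related this benefit of a large population to the fact that only aggregate information is used.

The cost of operating a network need not be a function of the total load. It may involve many feeders, interactions between neighbors, or the value of a downstream optimization problem. One might hope that better algorithms would handle costs with no aggregate structure at all. This raises the question of which objectives can be optimized while the constraints stay private.

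*Contributions:* We answer this question for pure differential privacy and Lipschitz objectives, when algorithms must be accurate under every bounded public tariff. The answer is the *aggregate dimension* $m$, which is the smallest number of averages over the users from which the objective can be approximately and stably computed. For broadcast algorithms, the value of $n\epsilon$ that is needed is $\ln m$. This holds up to an additive logarithm, a factor that is linear in the horizon and polynomial in the inverse accuracy, and a polynomial change in the accuracy. No convexity is assumed.

The main contribution is necessity. From any accurate private algorithm, we extract an aggregate representation of the objective that is valid at every schedule. For a fixed horizon, the argument covers all jointly private mechanisms and gives two exact equivalences:

- The suboptimality can vanish as $n\to\infty$ for every fixed $\epsilon$ if and only if $\ln m=o(n)$ at every accuracy.
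- It can be bounded by a vanishing function of $n\epsilon$, as in [1], if and only if $m$ stays bounded at every accuracy.

*Related work:* Joint differential privacy is due to Kearns et al. [3], and the broadcast (or billboard) model to Hsu et al. [4]. Algorithms or lower bounds are known for matchings [4], [9], separable convex programs [5], packing [6], and aggregative games [7]. Each of these works fixes the form of the coupling in advance. To our knowledge, no earlier work derives that form from privacy.

The closest work is that of Cummings et al. [7], [8]. Our notion of an aggregate follows [7], whose error bound for equilibrium selection has a term linear in the number of aggregates. Reference [8] shows that a short coordinating message yields a private algorithm. Our algorithm combines that reduction with the distributed multiplicative weights method of [7]. Corollary 9 gives a converse to the reduction in our setting.

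The necessity proof also uses known ideas. We run a private algorithm on a dummy database, as in the characterization of private learning by Beimel et al. [10], and we use a packing argument [11]. We sum responses along a path of prices, as in the envelope theorem [13], and move users in random order, as in the Shapley value [14]. Nisan and Segal [12] proved a result of similar spirit for communication: efficient allocation protocols must reveal supporting prices. Having few approximate gradients is a known sufficient condition for mean-field approximation [15], [16].

*Paper organization:* Sections II and III set up the problem, and Section IV states the results. Section V proves necessity. Section VI proves sufficiency and the two equivalences. Section VII treats EV charging on a network.

## II. Background: Distributed constrained optimization

### A. Notation

Let $[n]=\{1,\dots,n\}$ and $\mathcal X=[0,1]^T$. For $a\in\mathcal X$, let $[0,a]=\{r: 0\preceq r\preceq a\}$, and let $e(a)=\|a\|_1/T$ be the normalized energy of $a$.

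Throughout, $N\ge3$ is an integer accuracy parameter. The grid $Q=\{0,1/N,\dots,1\}^T$ has $q=(N+1)^T$ points. Rounding to $Q$ means taking a nearest grid point by a fixed rule.

A function on $\mathcal X^n$ or $Q^n$ is *separable* if it has the form $g(r)=\frac1n\sum_i g_i(r_i)$, with every $g_i$ taking values in $[-1,1]$.

### B. Distributed constrained optimization with a general objective

User $i$ has a nonempty compact constraint set $\mathcal C_i\subseteq\mathcal X$. We consider the problem
$$
\min_{r}\quad J_s(r):=U(r_1,\dots,r_n)+\frac1n\sum_{i=1}^n s_i\,e(r_i)\qquad\text{s.t.}\quad r_i\in\mathcal C_i,\quad i\in[n]. \tag{1}
$$
The objective $U:\mathcal X^n\to\mathbb R$ and the *tariff* $s\in[-1,1]^n$ are public. The entry $s_i$ is the price of energy for user $i$, net of its value. Our only assumption on $U$, made throughout, is
$$
|U(r)-U(r')|\le\frac1{nT}\sum_{i=1}^n\|r_i-r_i'\|_1 . \tag{2}
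$$

The *database* is $D=(\mathcal C_1,\dots,\mathcal C_n)$. A *mechanism* $M$ maps $(s,D)$ to a random feasible schedule. It may be tailored to $U$ and may use unlimited computation. It has *suboptimality at most $\alpha$* on a class of databases if
$$
\mathbb E\,J_s(M(s,D))\le\min_{r\in\prod_i\mathcal C_i}J_s(r)+\alpha
$$
for every $s$ and every $D$ in the class.

A database is *basic* if each $\mathcal C_i$ is a singleton $\{a\}$ or a box $[0,a]$. These describe an inflexible load and a rate limit. Our necessity results use privacy and accuracy only on basic databases.

The tariff cannot be omitted from the problem. Without it, every increasing $U$ is minimized on basic databases with no coordination, however complicated $U$ is.

## III. Problem formulation

### A. Differential privacy

**Definition 1** (Adjacent databases). Two databases are *$i$-adjacent* if they agree except possibly in the set of user $i$. They are *adjacent* if this holds for some $i$.

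**Definition 2** (Joint differential privacy [3]). A mechanism $M$ is *$(\epsilon,\delta)$-jointly private* if, for all $s$, all $i$, all $i$-adjacent $D,D'$, and all events $\mathcal R$,
$$
\mathbb P(M_{-i}(s,D)\in\mathcal R)\le e^\epsilon\,\mathbb P(M_{-i}(s,D')\in\mathcal R)+\delta . \tag{3}
$$
Here $M_{-i}$ lists the schedules of all users other than $i$. The case $\delta=0$ is called *pure*, and we then omit $\delta$.

**Definition 3** (Broadcast protocol [1], [4]). A *broadcast protocol* publishes a random signal $p(s,D)$. User $i$ then adopts $\pi_i(s,\mathcal C_i,p)$, where the rule $\pi_i$ always takes values in $\mathcal C_i$. The protocol is *$(\epsilon,\delta)$-private* if (3) holds with $p$ in place of $M_{-i}$.

The signal may be the transcript of many rounds, and it includes any randomness that the users need. A private broadcast protocol is jointly private, because $M_{-i}$ is a function of $p$ and the other users' sets.

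Reference [1] also allows a finer adjacency relation. If any two admissible sets are joined by at most $k$ steps of that relation, then $\epsilon$-privacy for it implies $k\epsilon$-privacy in our sense.

### B. Problem formulation: Privately solvable objectives

**Problem 4.** Determine, from $U$ alone, the privacy levels at which problem (1) can be solved with small suboptimality.

**Definition 5** (Aggregate dimension). For $\eta\ge0$, let $m_\eta(U)$ be the smallest $m\ge1$ with the following property. There are maps $\varphi_i:\mathcal X\to[-1,1]^m$ and a function $\Phi:\mathbb R^m\to\mathbb R$, which is 1-Lipschitz in the $\ell_\infty$-norm, such that
$$
\bigl|U(r)-\Phi(\varphi(r))\bigr|\le\eta\quad\text{for all }r\in\mathcal X^n,\qquad \varphi(r):=\frac1n\sum_{i=1}^n\varphi_i(r_i). \tag{4}
$$

The Lipschitz condition prevents one aggregate from encoding the whole schedule in its digits. Every $U$ satisfies $\ln m_\eta(U)=O(n)$ for fixed $T$ and $\eta>0$; see (6) below.

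### C. Example application: EV charging

Let $r_i(t)$ be the charging rate of vehicle $i$ in slot $t$. After scaling, the load variance in [1] is a Lipschitz function of $\frac1n\sum_i r_i$, so $m_0\le T$. The largest load on any of $F$ possibly overlapping feeders, divided by $nT$, has $m_0\le FT$.

Interactions between neighbors give costs with no evident aggregate form. For one slot, consider
$$
U_A(r)=\frac1{2n}r^\top Ar,\qquad A=A^\top,\quad A_{ii}=0,\quad \sum_j|A_{ij}|\le1\ \text{ for all } i. \tag{5}
$$
This objective satisfies (2).

## IV. Overview of main results

### A. Results for general objectives

The first two theorems state that privacy forces the form (4).

**Theorem 6.** If an $\epsilon$-private broadcast protocol has suboptimality at most $N^{-3}$ on basic databases, then
$$
\ln m_\eta(U)\le n\epsilon+\ln(3N^2nT)\qquad\text{for }\eta=7/N+2\epsilon .
$$

**Theorem 7.** Let $B=2N^3(N+1)^{2T}$, and suppose $\delta\le e^{-Bn\epsilon}/(4Bn)$. If an $(\epsilon,\delta)$-jointly private mechanism has suboptimality at most $N^{-3}$ on basic databases, then
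$$
\ln m_{8/N}(U)\le Bn\epsilon+\ln4 .
$$

The next theorem shows that the logarithm of the aggregate dimension is also enough.

**Theorem 8.** Let $0<\epsilon\le1$, $\eta>0$, $m=m_\eta(U)$, and $K=\lceil2N^2T\ln(N+1)\rceil$. Algorithm 1 (Section VI) is an $\epsilon$-private broadcast protocol whose suboptimality on all databases is at most
$$
2\eta+\frac5N+\frac{5K\ln(2m+2)}{n\epsilon}.
$$

To compare the two directions, take $\epsilon\le1/N$. A broadcast protocol with suboptimality $N^{-3}$ needs $n\epsilon\ge\ln m_{9/N}-\ln(3N^2nT)$. Suboptimality $8/N$ is attained once $n\epsilon\ge5NK\ln(2m_{1/N}+2)$.

For growing populations, the comparison becomes exact. In the next two corollaries, $T$ is fixed and $U_n$ is an objective for $n$ users.

**Corollary 9.** The following are equivalent.

1. For every $\epsilon>0$, there are $\epsilon$-jointly private mechanisms whose suboptimality on basic databases tends to zero.
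2. For every $\epsilon>0$, there are $\epsilon$-private broadcast protocols whose suboptimality on all databases tends to zero.
3. There are broadcast protocols, not necessarily private, whose suboptimality on all databases tends to zero and whose signal consists of data-independent randomness and $o(n)$ further bits.
4. For every $\eta>0$, we have $\ln m_\eta(U_n)=o(n)$.

**Corollary 10.** The following are equivalent.

1. For every $\alpha>0$, there are $c>0$ and $\delta_n=o(1/n)$ such that, for all large $n$, some $(c/n,\delta_n)$-jointly private mechanism has suboptimality at most $\alpha$ on basic databases.
2. There is a function $f$ with $f(t)\to0$ as $t\to\infty$ such that, for all $n$ and $0<\epsilon\le1$, some $\epsilon$-private broadcast protocol has suboptimality at most $f(n\epsilon)$ on all databases.
3. For every $\eta>0$, we have $\sup_n m_\eta(U_n)<\infty$.

Thus a guarantee of the type proved in [1] holds only for objectives that are, to any accuracy, functions of boundedly many aggregates.

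The criterion has consequences that are not evident from the definition of privacy. We have $m_\eta(-U)=m_\eta(U)$. The average, maximum, and minimum of $U$ and $U'$ have aggregate dimension at most $m_\eta(U)+m_\eta(U')$. Both classes above are therefore closed under these operations. In particular, private minimization over boxes and singletons implies private maximization over arbitrary compact sets.

Theorem 7 requires $\delta$ to be exponentially small in $n\epsilon$. A restriction of this kind is needed.

**Theorem 11.** Let $T=1$. There is $c>0$ such that, for all large $n$, some convex $U$ with Lipschitz gradient satisfies (2) and has both of the following properties.

1. $m_{1/100}(U)\ge e^{cn}$.
2. For every $\epsilon>0$ and integer $K\ge1$, there is an $(\epsilon,Ke^{-n\epsilon/(32K)})$-private broadcast protocol with suboptimality at most $16/(K+1)+8K/(n\epsilon)$ on databases of convex sets.

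Take $N=800$, a large constant $K$, and $\epsilon=n^{-1/2}$. The conclusion of Theorem 7 then fails for large $n$, although $\delta=e^{-\Omega(n\epsilon)}$.

### B. Results for the case of EV charging on a network

**Proposition 12.** Let $U_A$ be given by (5), with $\kappa:=\operatorname{tr}(A^2)/n>0$. For every $\eta>0$,
$$
\ln m_\eta(U_A)\le\frac{4\kappa n}{\eta^2}\ln\Bigl(1+\frac4\eta\Bigr),\qquad\text{and}\qquad \ln\bigl(2m_{\kappa/32}(U_A)\bigr)\ge\frac{\kappa^2n}{4096}.
$$

Hence the conditions of Corollary 9 hold for (5) if and only if $\operatorname{tr}(A^2)=o(n)$. This is the condition under which Basak and Mukherjee [17] proved the mean-field approximation for Potts models. For normalized adjacency matrices of regular graphs, it says that the degree tends to infinity.

## V. Private optimization implies aggregate structure

The proof has two steps. First, we express each difference $U(y)-U(x)$ through the responses of an accurate mechanism to random prices. This gives one separable function for each pair $(x,y)$. Second, we use privacy to show that a small family of separable functions serves all pairs.

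### A. Review: Results from differential privacy

**Proposition 13** (Group privacy [19]). Suppose that distributions $\mu_0,\dots,\mu_t$ satisfy $\mu_j(\mathcal R)\le e^\epsilon\mu_{j-1}(\mathcal R)+\delta$ for all $j$ and $\mathcal R$. Then $\mu_t(\mathcal R)\le e^{t\epsilon}(\mu_0(\mathcal R)+t\delta)$.

**Proposition 14** (Exponential mechanism [18]). Let $\mathcal P$ be finite, and let the score $S(p,D)$ change by at most $\Delta$ between adjacent databases. Drawing $p\in\mathcal P$ with probability proportional to $\exp(-\epsilon S/(2\Delta))$ is $\epsilon$-private, and
$$
\mathbb E S\le\min_pS+(2\Delta/\epsilon)\ln|\mathcal P|.
$$

We also use two facts from probability. By Hoeffding's lemma, a variable with values in $[-1,1]$ is, after centering, sub-Gaussian with variance proxy 1. The maximum of $k$ centered sub-Gaussian variables with variance proxy $v$ has mean at most $\sqrt{2v\ln k}$.

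### B. Reading the objective from responses to prices

**Lemma 15.** Let $\mathcal G$ be a nonempty finite family of separable functions on $Q^n$. Suppose that
$$
U(y)-U(x)\le\max_{g\in\mathcal G}|g(y)-g(x)|+\beta\qquad\text{for all }x,y\in Q^n .
$$
Then $m_\eta(U)\le|\mathcal G|$ for $\eta=\beta/2+1/(2N)$.

*Proof:* Let $\varphi_i(a)$ list the values $g_i(a')$, $g\in\mathcal G$, where $a'$ is the rounding of $a$. The function
$$
\Phi(v)=\beta/2+\min_{x\in Q^n}\bigl[U(x)+\|v-\varphi(x)\|_\infty\bigr]
$$
is 1-Lipschitz. At $v=\varphi(y)$ with $y\in Q^n$, the minimum lies between $U(y)-\beta$ and $U(y)$. Rounding a schedule leaves $\varphi$ unchanged and changes $U$ by at most $1/(2N)$. ∎

By (2), the functions with $g_i(a)=\|a-y_i\|_1/T$, one for each $y\in Q^n$, satisfy the hypothesis with $\beta=0$. Hence every $U$ satisfies
$$
m_{1/(2N)}(U)\le q^n. \tag{6}
$$

We now describe a random instance for each pair $x,y\in Q^n$. Draw the following independently and uniformly:

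- a *stage* $k\in\{N,\dots,N^2-2N\}$;
- for each user $i$, a label $u_i\in[N^2]$, a spare level $l_i\in[N-1]$, and a point $z_i\in Q$.

We call these variables the *design*. User $i$ is a *witness* if $u_i>N^2-N$, which has probability $1/N$. Otherwise the user has *position* $j=k-u_i$. Sets and levels are assigned as follows.

| Case | Set $\mathcal C_i$ | Level |
|---|---|---|
| witness | $[0,z_i]$ | $l_i$ |
| $j\le-N$ | $\{x_i\}$ | $l_i$ |
| $-N<j<0$ | $[0,x_i]$ | $-j$ |
| $j=0$ | $\{0\}$ | $l_i$ |
| $0<j<N$ | $[0,y_i]$ | $j$ |
| $j\ge N$ | $\{y_i\}$ | $l_i$ |

A user at level $l$ has price $s_i=1-2l/N$. Denote the resulting instance by $(s,D^{x,y})$. As the stage advances, a rising price moves a user from $x_i$ to $0$, and a falling price then moves the user to $y_i$. The construction has two properties.

**(P1)** The tariff, the witnesses, and the witnesses' sets depend on the design only, and not on $(x,y)$.

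**(P2)** Given $k$, the users are independent, and each position $j\in\{-N,\dots,N-1\}$ has probability $1/N^2$. Hence a user's level is uniform on $[N-1]$ conditionally on $k$, on $z_i$, and on the row of the table.

The claim about positions holds because $1\le k-j\le N^2-N$ for these $j$.

Write $D[i,a]$ for $D$ with the set of user $i$ replaced by $[0,a]$. For a mechanism $M$, define a separable function $g^{x,y}$ on $Q^n$ by
$$
g^{x,y}_i(a)=e(a)-2\,\mathbb E\,e\bigl(M_i(s,D^{x,y}[i,a])\bigr). \tag{7}
$$
The expectation is over the design and the mechanism. The values lie in $[-1,1]$ because $M_i\in[0,a]$.

**Lemma 16.** If $M$ has suboptimality at most $N^{-3}$ on basic databases, then for all $x,y\in Q^n$,
$$
U(y)-U(x)\le|g^{x,y}(y)-g^{x,y}(x)|+12/N .
$$

*Proof:* See Appendix A. ∎

The lemma uses no privacy, and it does not need the output of $M$ to be close to an exact minimizer. The important point is that the same function is evaluated at $x$ and at $y$. This happens because, at each stage, a user is as likely to be leaving $x_i$ at a given price as to be approaching $y_i$ at that price.

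### C. Bounding the number of aggregates

*Proof (of Theorem 6):* For a design and a signal value $p$, define a separable function $\hat g$ by
$$
\hat g_i(a)=e(a)-2e\bigl(\pi_i(s,[0,a],p)\bigr).
$$
Let $\mu_{x,y}$ be the law of $\hat g$ when $p$ is generated from $(s,D^{x,y})$. Let $\mu_0$ be its law when $p$ is generated from $s$ and the database in which every set is $\{0\}$. By (P1), $\mu_0$ does not depend on $(x,y)$. Applying Proposition 13 for each design and averaging gives
$$
\mu_0\ge e^{-n\epsilon}\mu_{x,y}.
$$

The databases $D^{x,y}$ and $D^{x,y}[i,a]$ are adjacent. Their signals therefore differ by at most $1-e^{-\epsilon}\le\epsilon$ in total variation. Under $\mu_{x,y}$, this gives $|\mathbb E\hat g_i(a)-g_i^{x,y}(a)|\le2\epsilon$ for all $i$ and $a$. By Lemma 16, the variable $Z=|\hat g(y)-\hat g(x)|$ satisfies
$$
\mathbb EZ\ge U(y)-U(x)-12/N-4\epsilon .
$$
Since $0\le Z\le2$, we have $\mathbb P(Z\ge\mathbb EZ-1/N)\ge1/(2N)$. Hence the event
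$$
U(y)-U(x)\le|\hat g(y)-\hat g(x)|+13/N+4\epsilon \tag{8}
$$
has $\mu_0$-probability at least $e^{-n\epsilon}/(2N)$.

Draw $m=\lfloor3N^2nTe^{n\epsilon}\rfloor$ functions independently from $\mu_0$. For a given pair, the probability that none satisfies (8) is less than $e^{-NnT}$. There are $q^{2n}\le e^{NnT}$ pairs, because $\ln(N+1)\le N/2$. So some outcome serves all pairs. Lemma 15 with $\beta=13/N+4\epsilon$ completes the proof. ∎

A jointly private mechanism need not have a public signal. The schedules of the witnesses take its place.

*Proof (of Theorem 7):* Draw a design, run $M$ on $(s,D^{x,y})$, and set
$$
\hat g_i(a)=Nq\cdot\mathbb 1\{i\text{ is a witness and }z_i=a\}\cdot\bigl(e(a)-2e(M_i)\bigr).
$$
The event in the indicator has probability $1/(Nq)$. By (P2), conditionally on this event, the instance has the law of $(s,D^{x,y}[i,a])$. Hence $\mathbb E\hat g_i(a)=g_i^{x,y}(a)$ and $\mathbb E\hat g_i(a)^2\le Nq$.

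Let $\bar g$ be the average of $B=2N^3q^2$ independent repetitions, and use the norm $\|h\|^2=\frac1n\sum_i\sum_{a\in Q}h_i(a)^2$. Then
$$
\mathbb E\|\bar g-g^{x,y}\|^2\le Nq^2/B=1/(2N^2).
$$
So $\bar g$ lies in the closed ball $\mathcal B_{x,y}$ of radius $1/N$ around $g^{x,y}$ with probability at least $1/2$.

Now replace the set of every non-witness by $\{0\}$ in every repetition, and let $\mu_0$ be the resulting law of $\bar g$. By (P1), $\mu_0$ does not depend on $(x,y)$. Given the designs, $\bar g$ is a function of the witnesses' schedules only. Joint privacy therefore applies to each of the at most $Bn$ replacements. Proposition 13 and the assumption on $\delta$ give
$$
\mu_0(\mathcal B_{x,y})\ge\tfrac12e^{-Bn\epsilon}-Bn\delta\ge\tfrac14e^{-Bn\epsilon}.
$$

Let $\mathcal G$ be a maximal subset of $\{g^{x,y}\}$ whose pairwise distances exceed $2/N$. The corresponding balls are disjoint, so $|\mathcal G|\le4e^{Bn\epsilon}$. Every $g^{x,y}$ is within $2/N$ of a member of $\mathcal G$. By Cauchy–Schwarz, $|h(y)-h(x)|\le\sqrt2\,\|h\|$ for every $h$. Lemma 16 now shows that $\mathcal G$ satisfies the hypothesis of Lemma 15 with $\beta=15/N$. ∎

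## VI. Differentially private optimization of aggregate objectives

### A. Algorithm and suboptimality analysis

Fix a representation (4) of dimension $m$. Let $\mathcal F$ be the following list of $2m+2$ separable functions: the coordinates of $\varphi$, their negatives, the tariff term $\frac1n\sum_is_ie(r_i)$, and zero. Let $K$ be as in Theorem 8.

---

**Algorithm 1.** Private selection of a coordination signal.

**Input:** $U$, $\mathcal F$, $s$, $\{\mathcal C_i\}_{i=1}^n$, $N$, and $\epsilon$. **Output:** $\{r_i\}_{i=1}^n$.

1. The coordinator broadcasts independent uniform variables $\xi_1,\dots,\xi_n\in[0,1]$.
2. User $i$ groups the points of $\mathcal C_i$ by their rounding and keeps one point of each group, by a fixed rule. Call the resulting set $\mathcal A_i$.
3. For each $p=(f^1,\dots,f^K)\in\mathcal F^K$, user $i$ applies inverse transform sampling to $\xi_i$ to obtain $r_i(p)\in\mathcal A_i$ with law
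$$
P_i^p(a)\propto\exp\Bigl(-\frac1N\sum_{k=1}^Kf^k_i(a)\Bigr).
$$
The user reports these points to the trusted coordinator only.
4. The coordinator draws $p$ with probability proportional to $\exp(-n\epsilon J_s(r(p))/4)$ and broadcasts it. User $i$ adopts $r_i(p)$.

---

The algorithm evaluates $U$ at $(2m+2)^K$ schedules. It shows what privacy permits, and we do not claim that it is efficient.

**Lemma 17.** Let $J^*$ be the optimal value of (1), and let $h=\ln(2m+2)$. Then
$$
\mathbb E_\xi\min_{p\in\mathcal F^K}J_s(r(p))\le J^*+2\eta+\frac5N+\frac{2Nh}n .
$$

*Proof:* See Appendix B. ∎

*Proof (of Theorem 8):* Fix $\xi$. Changing $\mathcal C_i$ changes only $r_i(p)$, so it changes $J_s(r(p))$ by at most $2/n$. By Proposition 14, the signal $(\xi,p)$ is $\epsilon$-private, and the selection adds at most $4Kh/(n\epsilon)$ to the bound of Lemma 17. The result follows because $2N\le K$ and $\epsilon\le1$. ∎

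### B. Proofs of the equivalences

*Proof (of Corollary 9):* (1⇒4) Fix $N$ and $\epsilon$. Theorem 7 with $\delta=0$ gives $\limsup_n n^{-1}\ln m_{8/N}(U_n)\le B\epsilon$. Let $\epsilon\to0$, and note that $m_\eta$ is nonincreasing in $\eta$.

(4⇒3) In step 4 of Algorithm 1, broadcast a minimizer of $J_s(r(p))$ instead. For fixed $\eta$ and $N$, this takes $\lceil K\log_2(2m+2)\rceil=o(n)$ bits. By Lemma 17, the suboptimality is at most $2\eta+5/N+o(1)$. Let $\eta\to0$ and $N\to\infty$ sufficiently slowly with $n$.

(3⇒2) This is the reduction of [8]. Keep the randomness and the users' rules. Select the $\ell$-bit string by Proposition 14, scoring each string by the cost of the schedule it induces. The suboptimality grows by at most $4\ell\ln2/(n\epsilon)=o(1)$.

(2⇒1) Private broadcast protocols are jointly private. ∎

*Proof (of Corollary 10):* (1⇒3) Take $\alpha=N^{-3}$. Since $n\epsilon=c$ and $n\delta_n\to0$, Theorem 7 applies for all large $n$ and gives $m_{8/N}(U_n)\le4e^{Bc}$. The finitely many remaining $n$ are covered by (6).

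(3⇒2) Replace $m$ by $\sup_nm_\eta(U_n)$ in Theorem 8. The bound then depends on $n$ and $\epsilon$ only through $t=n\epsilon$. Choose $\eta$ and $1/N$ as functions of $t$ that tend to zero sufficiently slowly.

(2⇒1) Choose $c$ with $f(c)\le\alpha$, and take $\delta_n=0$. ∎

## VII. Aggregate dimension computation: The case of EV charging on a network

The assumptions in (5) imply that $A$ has operator norm at most 1 in both $\ell_2$ and $\ell_\infty$.

We also use the following observation for $T=1$. At a vertex $x\in\{0,1\}^n$, the $j$-th coordinate of any aggregate can be written as
$$
\varphi^j(x)=c_j+\tfrac1n\langle v_j,2x-\mathbf 1\rangle,\qquad v_j\in[-1,1]^n. \tag{9}
$$
Here $c_j$ is a constant, and $v_j$ has entries $(\varphi_i^j(1)-\varphi_i^j(0))/2$.

*Proof (of Proposition 12):* For the upper bound, let $P$ project onto the eigenvectors of $A$ whose eigenvalues exceed $\eta/2$ in absolute value. Its rank $k$ is at most $4\kappa n/\eta^2$.

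Choose a maximal set $\mathcal Z\subseteq[0,1]^n$ whose images under $P$ are more than $\eta\sqrt n/2$ apart. These images lie in a $k$-dimensional ball of radius $\sqrt n$. Comparing volumes gives $|\mathcal Z|\le(1+4/\eta)^k$. For each $z\in[0,1]^n$, some $z'\in\mathcal Z$ satisfies
$$
\|A(z-z')\|_2\le\|P(z-z')\|_2+\tfrac\eta2\|z-z'\|_2\le\eta\sqrt n .
$$
We have $U_A(y)-U_A(x)=\frac1n\langle Az,y-x\rangle$ with $z=(x+y)/2$. So the separable functions $r\mapsto\frac1n\langle Az',r\rangle$, $z'\in\mathcal Z$, satisfy the hypothesis of Lemma 15 with $\beta=\eta$. Apply that lemma with $N\ge1/\eta$.

For the lower bound, draw $u$ uniformly from $\{-1,1\}^n$. Given $u$, draw vertices $x^+$ and $x^-$, each with independent coordinates, such that
$$
\mathbb E[\,2x^\pm-\mathbf 1\mid u\,]=\tfrac12(I\pm A)u\in[-1,1]^n .
$$
Since $A$ has zero diagonal,
$$
\mathbb EU_A(x^\pm)=\frac1{8n}\Bigl[\mathbf 1^\top A\mathbf 1+\tfrac14\operatorname{tr}\bigl(A(I\pm A)^2\bigr)\Bigr].
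$$
Hence $\mathbb EU_A(x^+)-\mathbb EU_A(x^-)=\kappa/8$.

Take any representation (4), and let $c=(c_j)$ be as in (9). Apply Hoeffding's lemma first given $u$ and then to $u$. This shows that $\varphi^j(x^\pm)-c_j$ is centered and sub-Gaussian with variance proxy $2/n$. So both expectations are within $\eta+2\sqrt{\ln(2m)/n}$ of $\Phi(c)$, and
$$
\kappa/8\le2\eta+4\sqrt{\ln(2m)/n}.
$$
Setting $\eta=\kappa/32$ gives the claim. ∎

## VIII. Conclusions

This paper characterizes the Lipschitz objectives that can be optimized under pure differential privacy, with private constraints and arbitrary bounded public tariffs. They are the objectives that are close to functions of aggregates. The logarithm of the number of aggregates governs the value of $n\epsilon$ that is needed. An aggregate form, which is usually adopted as a modeling assumption, is thus implied by the existence of an accurate private algorithm.

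Several questions remain open. We have not shown that the cube-root loss in accuracy is optimal, and the constant in Theorem 7 is exponential in $T$. Theorem 11 shows that approximate privacy with larger $\delta$ admits further objectives, and we do not characterize them.

## Appendix A: Proof of Lemma 16

Keep the variables $(u_i,l_i,z_i)$ fixed across stages. Let $(s^k,D^k)$ be the instance given by the table at stage $k$, for $N\le k\le k_1:=N^2-2N+1$.

For $r\in[0,a]$ and $0\le l\le N$, define the *bill*
$$
b_{a,l}(r)=\Bigl(1-\frac lN\Bigr)e(r)+\frac lN\,e(a-r)\in[0,1].
$$
It equals $(1-2l/N)e(r)$ plus a constant, and
$$
b_{a,l+1}(r)-b_{a,l}(r)=\frac{e(a)-2e(r)}N. \tag{10}
$$
Let $F_k(r)$ be $U(r)$ plus $1/n$ times the sum of the bills of the users in the three box rows of the table at stage $k$. Let $V_k$ be the minimum of $F_k$ over the feasible set of $D^k$. On that set, $F_k$ and $J_{s^k}$ differ by a constant. So the output $r=M(s^k,D^k)$ satisfies
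$$
\mathbb EF_k(r)\le\mathbb EV_k+N^{-3}. \tag{11}
$$

*One stage.* Fix $k<k_1$, and let $j_i$ be the position of user $i$ at stage $k$. Obtain $r'$ from $r$ by setting $r_i'=0$ if $j_i=-1$, and $r_i'=y_i$ if $j_i=N-1$. By inspection of the table, $r'$ is feasible at stage $k+1$.

By (2), each change of the first kind increases $U$ by at most $e(r_i)/n=b_{x_i,0}(r_i)/n$. Each change of the second kind increases it by at most $e(y_i-r_i)/n=b_{y_i,N}(r_i)/n$. These users can therefore be accounted for as if they kept $r_i$ and moved to levels $0$ and $N$, respectively.

A user at position $-N$ acquires the bill $b_{x_i,N-1}(x_i)\le1/N$. A user at position $0$ acquires the bill $b_{y_i,1}(0)\le1/N$. The bills of witnesses do not change. With (10), we obtain
$$
nN\bigl(V_{k+1}-F_k(r)\bigr)\le\sum_{0<j_i<N}\bigl(e(y_i)-2e(r_i)\bigr)-\sum_{-N<j_i<0}\bigl(e(x_i)-2e(r_i)\bigr)+\#\{i:j_i\in\{-N,0\}\}.
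$$

Let $g^k$ be defined by (7), conditionally on stage $k$. By (P2), the event $0<j_i<N$ has probability $(N-1)/N^2$. Conditionally on it, the instance has the law of $(s^k,D^k[i,y_i])$. The same holds for the event $-N<j_i<0$, with $x_i$ in place of $y_i$. Taking expectations and using (11) gives
$$
\mathbb EV_{k+1}-\mathbb EV_k\le\frac{N-1}{N^3}\bigl(g^k(y)-g^k(x)\bigr)+\frac3{N^3}.
$$
There are fewer than $N^2$ stages $k<k_1$, and $g^{x,y}$ is the average of the $g^k$ over them. Summing yields
$$
\mathbb EV_{k_1}-\mathbb EV_N\le|g^{x,y}(y)-g^{x,y}(x)|+3/N. \tag{12}
$$

*The first and last stages.* At stage $N$, all but $3N-1$ of the $N^2$ labels place user $i$ in the row with set $\{x_i\}$. Each user outside that row changes $U$ by at most $1/n$ and has a bill of at most 1. Hence $\mathbb EV_N\le U(x)+6/N$.

At stage $k_1$, all but $3N-1$ labels place user $i$ in the row with set $\{y_i\}$. Bills are nonnegative, so $\mathbb EV_{k_1}\ge U(y)-3/N$. Substituting both bounds into (12) proves the lemma. ∎

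## Appendix B: Proof of Lemma 17

Let $r^*$ minimize $J_s$ over $\prod_i\mathcal A_i$. Every point of $\mathcal C_i$ is within $1/N$ of a point of $\mathcal A_i$ in each coordinate, so $J_s(r^*)\le J^*+2/N$.

We construct a signal that does not depend on $\xi$. Start from the empty sequence, for which each $P_i$ is uniform on $\mathcal A_i$, and write $P=\prod_iP_i$. While some $f\in\mathcal F$ satisfies $\mathbb E_Pf-f(r^*)>1/N$, append $f$ to the sequence and update $P$ by the formula in step 3.

The potential $\frac1n\sum_i\ln(1/P_i(r_i^*))$ is nonnegative and is initially at most $\ln q$. By Hoeffding's lemma, one update changes it by
$$
\frac1n\sum_i\Bigl[\frac{f_i(r_i^*)}N+\ln\mathbb E_{P_i}e^{-f_i/N}\Bigr]\le\frac{f(r^*)-\mathbb E_Pf}N+\frac1{2N^2}<-\frac1{2N^2}.
$$
The process therefore stops within $2N^2\ln q\le K$ updates. Pad the sequence with the zero function to obtain $p^*\in\mathcal F^K$.

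The schedule $r=r(p^*)$ has law $P$. Each $f(r)-\mathbb E_Pf$ is sub-Gaussian with variance proxy $1/n$, so
$$
\mathbb E\max_{f\in\mathcal F}\bigl(f(r)-f(r^*)\bigr)\le\frac1N+\sqrt{\frac{2h}n}.
$$
By (4) and the definition of $\mathcal F$,
$$
J_s(r)-J_s(r^*)\le2\eta+2\max_{f\in\mathcal F}\bigl(f(r)-f(r^*)\bigr).
$$
Combining these bounds with $2\sqrt{2h/n}\le1/N+2Nh/n$ proves the lemma. ∎

## Appendix C: Proof of Theorem 11

### A. The objective

Let $\tau=1/100$ and $\mu=\tau^2/2$. By Hoeffding's inequality and a union bound over pairs of random vectors, there is a set $W\subseteq\{-1,1\}^n$ of size $\lfloor e^{\mu^2n/4}\rfloor$ with $|\langle w,w'\rangle|\le\mu n$ for all distinct $w,w'\in W$. Define
$$
t_w(r)=\tfrac1n\langle w,2r-\mathbf 1\rangle,\qquad t(r)=\max_{w\in W}t_w(r),\qquad U(r)=\bigl(t(r)-\tfrac34\bigr)_+^2 .
$$
Let $w(r)$ be a maximizer, with ties broken by a fixed rule. The function $U$ is convex.

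For distinct $w,w'$ and $r\in[0,1]^n$,
$$
t_w(r)+t_{w'}(r)\le\|w+w'\|_1/n\le1+\mu\le5/4 .
$$
So at most one $t_w(r)$ exceeds $5/8$. It follows that $U=\sum_w(t_w-3/4)_+^2$ on the cube, with at most one nonzero term. Hence the gradient is Lipschitz, and
$$
n\nabla U(r)=4\bigl(t(r)-\tfrac34\bigr)_+w(r)\in[-1,1]^n,
$$
which gives (2). Since $|t_w(v)-t_w(r)|\le2$, we also have, for $r,v\in[0,1]^n$ and $\gamma\in[0,1]$,
$$
U(r+\gamma(v-r))\le U(r)+\gamma\langle\nabla U(r),v-r\rangle+4\gamma^2. \tag{13}
$$

### B. The aggregate dimension

Take a representation (4) with $\eta=\tau$. For $w\in W$, the vertex $x=(\mathbf 1+w)/2$ has $U(x)=1/16$ and $U(\mathbf 1-x)=0$. Since $1/16>4\tau$, equations (4) and (9) imply that $|\langle v_j,w\rangle|>\tau n$ for some $j$.

Suppose one $v_j$ has this property for $k\ge1$ members of $W$. Add these members with suitable signs and apply Cauchy–Schwarz to get
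$$
k\tau n<\sqrt n\,\sqrt{kn+k^2\mu n}.
$$
This gives $k<2/\tau^2$. Therefore $m\ge\tau^2|W|/2$, which proves the first claim.

### C. The protocol

We use the Frank–Wolfe method [21], and release its gradients by a stability test in the manner of [20]. Assume $n\ge32$. Each user starts at the left endpoint of its interval.

In round $k\in[K]$, the coordinator draws a Laplace variable $\zeta_k$ with scale $2K/(n\epsilon)$ and broadcasts
$$
p^k=4\bigl(t(r^k)+\zeta_k-\tfrac34\bigr)_+\,w(r^k).
$$
User $i$ picks a minimizer $v_i$ of $(p_i^k+s_i)v_i$ over $\mathcal C_i$ by a fixed rule. The user then sets $r_i^{k+1}=r_i^k+\gamma_k(v_i-r_i^k)$, where $\gamma_k=2/(k+1)$.

*Privacy.* Given the earlier signals, adjacent databases produce iterates $r,r'$ that differ in at most one coordinate. Each $t_w$ therefore differs by at most $2/n$.

If $w(r)=w(r')$, then $p^k$ is the same function of the noisy value of $t$ on both databases. The Laplace noise bounds the likelihood ratio by $e^{\epsilon/K}$.

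If $w(r)\ne w(r')$, then both $t(r)$ and $t(r')$ are at most $5/8+2/n\le11/16$. Otherwise one $t_w$ would exceed $5/8$ at both points and be the unique maximizer at both. In this case $p^k=0$ on each database, except with probability at most $e^{-n\epsilon/(32K)}$.

Each round is thus $(\epsilon/K,e^{-n\epsilon/(32K)})$-private. Under adaptive composition both parameters add [19], which gives the stated privacy.

*Suboptimality.* We have $\|p^k-n\nabla U(r^k)\|_\infty\le4|\zeta_k|$, and the right-hand side has mean $\nu:=8K/(n\epsilon)$. Let $r^*$ be optimal for (1). The choice of $v$ gives $\langle\nabla J_s(r^k),v-r^*\rangle\le4|\zeta_k|$.

Let $d_k=\mathbb EJ_s(r^k)-J_s(r^*)$. Convexity and (13) yield
$$
d_{k+1}\le(1-\gamma_k)d_k+\gamma_k\nu+4\gamma_k^2 .
$$
Since $\gamma_1=1$, we have $d_2\le4+\nu$. Moreover,
$$
\frac{k-1}{k+1}\cdot\frac{16}k+\frac{16}{(k+1)^2}\le\frac{16}{k+1}.
$$
Induction gives $d_{K+1}\le16/(K+1)+\nu$, which proves the second claim. ∎
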